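# An Elementary Convergence Proof for Optimization with System Failure Probability Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the convergence theorem of Royset and Polak for their adaptive sampling algorithm. Under their assumptions on the failure domain (Gaussian uncertainty, star-shaped safe sets, finite and nondegenerate radial crossings) and on the algorithm map, almost surely every accumulation point of the iterates is stationary, provided the iterates remain in a compact subset of the open set where the assumptions hold. We also prove the gradient formula for the failure probability and verify the assumption on the algorithm map for their Polak–He implementation. The proofs use no limit theorems in Banach spaces, no calculus of generalized gradients, and no epi-convergence.

**Keywords** Failure probability · Sample average approximations · Precision adjustment · Polak–He algorithm

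## 1 Introduction

In reliability-based design, one seeks the cheapest structure whose probability of failure is acceptably small. With design vector $x\in\mathbb R^n$, the problem is

$$(\mathbf P)\qquad \min\{c(x)\mid p(x)\le q,\ f_1(x)\le0,\dots,f_J(x)\le 0\},$$

where $c,f_1,\dots,f_J$ are continuously differentiable, and $p(x)$ is the probability that a standard normal vector $u\in\mathbb R^m$ lies in

$$\mathcal F(x)=\bigcup_{i=1}^I\ \bigcap_{k\in \mathbf C_i}\{u\mid g_k(x,u)\le0\}.$$

Here $g_1,\dots,g_K$ are performance functions, and each nonempty set $\mathbf C_i\subset\{1,\dots,K\}$ describes one way for the system to fail.

Royset and Polak [1], extending their work [2] on a single performance function, solve $(\mathbf P)$ by replacing $p$ with a sample average. They enlarge the sample whenever a step makes too little progress. Their main theorem, Theorem 3.1 of [1], asserts that accumulation points of a bounded run are almost surely stationary. Their Proposition 4.1 shows that the theorem applies to a concrete method.

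The proof of the theorem in [1] is by reference to Theorem 3.3.29 of [3], with the sampling error controlled by a uniform law of the iterated logarithm. That law is derived from an entropy bound, the Jain–Marcus central limit theorem, and a theorem on Banach-space-valued random variables [4]. Differentiability of $p$ and consistency of the sampled subgradients rest on results of [5]. The concrete method further requires the Lebourg mean-value theorem and an epi-convergence argument for the search directions.

Later work treats sample size selection by optimality functions [6], gradient formulas for other probability functions [7, 8], and the validity and failure of uniform laws for subdifferentials [9–11]. We know of no later proof of the theorem of [1], and take [1, 3] as the point of comparison.

Three observations remove this machinery.

1. The progress required of a step is larger than the sampling error by a power of the sample size. A union bound over a finite net therefore suffices in place of the law of the iterated logarithm.
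2. A single function, the oscillation of the active gradients over a ball, controls the differentiability of $p$, the error in the sampled gradients, and the linearization error in the line search.
3. The search directions need not converge. It is enough to bound their lengths above and below, and both bounds can be read off the quadratic program that defines them.

The individual tools are known. The radial decomposition goes back to Deák [12], and the gradient formula is that of [1]. The descent argument, with its infeasible and feasible phases, is the standard one for methods of this type [3, 13]. Finite nets and oscillations over small balls are familiar from proofs of uniform laws of large numbers; see [9] and Chap. 7 of [14]. Our mean-value inequality is a standard property of piecewise smooth functions [15], which we prove directly. Our contribution is the shorter route. Beyond calculus and basic measure theory, it uses only Hoeffding's inequality and, for the concrete method, the ordinary strong law of large numbers.

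Section 2 studies $p$ and its estimator. Section 3 proves the main theorem, and Sect. 4 treats the concrete method.

## 2 Failure Probability

Let $\mathbb B$ be the unit sphere in $\mathbb R^m$, $P$ the uniform distribution on $\mathbb B$, and $E$ its expectation. For $w\in\mathbb B$, put

$$r_k(x,w)=\inf\{t\ge0\mid g_k(x,tw)\le0\},\qquad r(x,w)=\min_i\max_{k\in\mathbf C_i}r_k(x,w),$$

with $\inf\emptyset=\infty$. Call $k$ *active* at $(x,w)$ if, for some $i$ with $k\in\mathbf C_i$,

$$r_k(x,w)=\max_{l\in\mathbf C_i}r_l(x,w)=r(x,w).\tag{1}$$

At least one index is always active. The following two assumptions are in force throughout the paper, on a fixed open set $S\subset\mathbb R^n$.

**Assumption 2.1** For each $x\in S$ and each $k$, the set $\{u\mid g_k(x,u)>0\}$ contains the origin and is star-shaped about it. Moreover, $g_k(x,\cdot)$ has at most one zero on each ray from the origin.

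**Assumption 2.2**

(i) $r$ is finite on $S\times\mathbb B$.

(ii) Each $g_k$ is continuously differentiable on $S\times\mathbb R^m$.

(iii) If $k$ is active at $(x,w)\in S\times\mathbb B$, then $\nabla_ug_k(x,r(x,w)w)^Tw\ne0$.

(iv) For each $x\in S$, exactly one index is active at $(x,w)$ for $P$-almost all $w$.

These are the assumptions of [1], except that we drop the uniform bounds imposed there in (i) and (iii).

Let $Q(t)$ be the probability that $\|u\|\ge t$, with $Q(\infty)=0$. Thus $Q(t)=1-\chi^2_m(t^2)$, where $\chi_m^2$ is the chi-square distribution function, and $Q$ is smooth on $(0,\infty)$. Set $\phi(x,w)=Q(r(x,w))$. For $k$ active at $(x,w)\in S\times\mathbb B$, define

$$v_k(x,w)=-Q'(t)\,\frac{\nabla_xg_k(x,tw)}{\nabla_ug_k(x,tw)^Tw},\qquad t=r(x,w),$$

and let $V(x,w)$ be the set of these vectors.

Let $\mathcal U$ be the countable family of closed balls in $S$ with rational center and positive rational radius. For $U\in\mathcal U$, write

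$$V(U,w)=\bigcup_{x\in U}V(x,w),\qquad \omega_U(w)=\operatorname{diam}V(U,w).$$

**Lemma 2.1**

(i) *For each $U\in\mathcal U$, the function $\omega_U$ is bounded and measurable. There is an $L_U<\infty$ such that, for all $x,y\in U$, $w\in\mathbb B$, and $d\in\operatorname{conv}V(U,w)$,*

$$|\phi(y,w)-\phi(x,w)|\le L_U\|y-x\|,\tag{2}$$

$$|\phi(y,w)-\phi(x,w)-d^T(y-x)|\le\omega_U(w)\|y-x\|.\tag{3}$$

(ii) *For each $x\in S$ and $\epsilon>0$, some $U\in\mathcal U$ has $x$ in its interior and satisfies $E\omega_U<\epsilon$.*

*Proof* For $x\in S$, Assumption 2.1 and continuity of $g_k$ show that $r_k(x,w)>0$, and that $g_k(x,tw)$ is positive, zero, or negative according as $t\ge0$ is less than, equal to, or greater than $r_k(x,w)$. Hence the sets $\{r_k>t\}$ and $\{r_k<t\}$ are open in $S\times\mathbb B$. It follows that $r_k:S\times\mathbb B\to(0,\infty]$ is continuous, and so are $r$ and $\phi$.

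By (1), the set where $k$ is active is closed in $S\times\mathbb B$, and $v_k$ is continuous on it. The set $\{(x,w,v)\mid x\in U,\ w\in\mathbb B,\ v\in V(x,w)\}$ is therefore compact. Consequently, the vectors in $V(U,w)$ have norm at most some $L_U$ independent of $w$, and $\omega_U$ is bounded and upper semicontinuous.

Fix $w\in\mathbb B$ and $z\in U$. If $k$ is active at $(z,w)$, the implicit function theorem and the uniqueness of the zero on each ray show that $Q(r_k(\cdot,w))$ is differentiable at $z$, with value $\phi(z,w)$ and gradient $v_k(z,w)$. By closedness, no other index is active at $(z',w)$ for $z'$ near $z$. At each such $z'$, therefore, $\phi(\cdot,w)$ agrees with one of these finitely many functions.

Now let $\zeta(s)=\phi(x+s(y-x),w)$ and $\mu=\max_{v\in V(U,w)}v^T(y-x)$. By the preceding paragraph, the upper right derivative of the continuous function $\zeta$ is at most $\mu$ on $[0,1)$. For any $\mu'>\mu$, the largest $s\in[0,1]$ with $\zeta(s)-\zeta(0)\le\mu's$ must then be $1$. Letting $\mu'\downarrow\mu$, and also exchanging $x$ and $y$, we obtain

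$$\min_{v\in V(U,w)}v^T(y-x)\le\phi(y,w)-\phi(x,w)\le\max_{v\in V(U,w)}v^T(y-x).$$

This gives (2). It also gives (3), because $d^T(y-x)$ lies between the same two bounds, which differ by at most $\omega_U(w)\|y-x\|$.

For (ii), take a sequence of balls in $\mathcal U$ that contain $x$ in their interiors and whose radii tend to zero. For almost every $w$, a single index $k$ is active at $(x,w)$. It is then the only active index at nearby points, and $v_k(\cdot,w)$ is continuous there. Thus $\omega_U(w)\to0$ along the sequence, and $E\omega_U\to0$ by bounded convergence. □

Let $v(x,w)=v_k(x,w)$ for the smallest active $k$. For each $x\in S$, this is a bounded measurable function of $w$.

**Proposition 2.1** *The function $p$ is continuously differentiable on $S$, with $p(x)=E\phi(x,w)$ and $\nabla p(x)=Ev(x,w)$.*

*Proof* The direction $w=u/\|u\|$ has law $P$ and is independent of $\|u\|$. By Assumption 2.1, $u\in\mathcal F(x)$ exactly when $\|u\|\ge r(x,w)$. Conditioning on $w$ gives $p(x)=E\phi(x,w)$.

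Put $\bar v(x)=Ev(x,w)$. For $x,y\in U$, inequality (3) with $d=v(x,w)$ and the definition of $\omega_U$ give

$$|p(y)-p(x)-\bar v(x)^T(y-x)|\le (E\omega_U)\|y-x\|,\qquad \|\bar v(y)-\bar v(x)\|\le E\omega_U.\tag{4}$$

By Lemma 2.1(ii), the first inequality shows that $\nabla p=\bar v$, and the second that $\bar v$ is continuous. □

Let $w_1,w_2,\dots$ be independent with law $P$. From now on, "almost surely" refers to this sequence. The estimator of $p$ is

$$p_N(x)=\frac1N\sum_{j=1}^N\phi(x,w_j).$$

Hoeffding's inequality [16] states that an average of $N$ independent $[0,1]$-valued random variables differs from its mean by at least $t>0$ with probability at most $2e^{-2Nt^2}$.

**Proposition 2.2** *Almost surely, for every compact $X_0\subset S$,*

$$\sup_{x\in X_0}|p_N(x)-p(x)|=O\big(N^{-1/2}\log N\big).$$

*Proof* The family $\mathcal U$ is countable, and finitely many of its members cover $X_0$. It therefore suffices to treat one ball $U\in\mathcal U$.

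Choose $O(N^n)$ points of $U$ such that every point of $U$ is within $1/N$ of one of them. By Hoeffding's inequality, the probability that $|p_N-p|\ge N^{-1/2}\log N$ at some chosen point is $O(N^{n-2\log N})$, which is summable in $N$. By the Borel–Cantelli lemma and (2), almost surely

$$\sup_U|p_N-p|\le N^{-1/2}\log N+2L_U/N$$

for all large $N$. □

## 3 Algorithm Model

We first recall the notion of stationarity used in [1, 3]. Fix $\gamma,\delta>0$ and write

$$(G_1,\dots,G_{J+2})=(c,\ p-q,\ f_1,\dots,f_J),\qquad \psi=\max_{l\ge2}G_l,\qquad t_+=\max\{t,0\}.$$

Let $B(x)$ be the matrix with columns $\nabla G_l(x)$. Let $b(x)$ be the nonnegative vector with entries $b_1(x)=\gamma\psi(x)_+$ and $b_l(x)=\psi(x)_+-G_l(x)$ for $l\ge2$. With $Z$ the unit simplex in $\mathbb R^{J+2}$, define

$$\Theta(b,B)=-\min_{z\in Z}\Big\{z^Tb+\frac{\|Bz\|^2}{2\delta}\Big\},\qquad\theta(x)=\Theta(b(x),B(x))\le0.\tag{5}$$

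A point $x\in S$ is *stationary* if $\theta(x)=0$. For feasible $x$, this says that some $z\in Z$ satisfies $B(x)z=0$ and $z^Tb(x)=0$, which are the Fritz John conditions.

Let $\psi_N$ and $b_N$ be defined like $\psi$ and $b$, with $p_N$ in place of $p$. The progress of a step from $x$ to $y$ is measured by

$$F_N(x,y)=\max\{c(y)-c(x)-\gamma\psi_N(x)_+,\ \psi_N(y)-\psi_N(x)_+\}.$$

Steps are proposed by maps $A_N$, which may depend on the sample and whose values are nonempty subsets of $\mathbb R^n$. They are tested against thresholds satisfying

$$\epsilon_N>0,\qquad \epsilon_N\to0,\qquad N^{-1/2}\log N=o(\epsilon_N).\tag{6}$$

The thresholds of [1] are $\epsilon_N=\eta((\log\log N)/N)^{\tau/2}$, defined for $N\ge3$. They satisfy (6) for all the parameter values allowed there, namely $\eta>0$ and $\tau\in(0,1)$.

**Algorithm Model** ([1], after Algorithm Model 3.3.27 of [3])

*Data* A point $x_0$ and an unbounded set $\mathcal N$ of sample sizes.

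*Step 0* Start with $i=0$ and the smallest $N\in\mathcal N$.

*Step 1* Choose $y\in A_N(x_i)$.

*Step 2* If $F_N(x_i,y)\le-\epsilon_N$, record $x_{i+1}=y$ and $N_i=N$, and increase $i$ by one. Otherwise, move $N$ to the next element of $\mathcal N$. Return to Step 1.

The requirement on the maps is the same as in [1].

**Assumption 3.1** Almost surely, each $x^*\in S$ with $\theta(x^*)<0$ has a neighborhood $W$ and a number $\kappa>0$ such that, for all sufficiently large $N$,

$$F_N(x,y)\le-\kappa\qquad\text{for all }x\in W,\ y\in A_N(x).$$

The next statement is Theorem 3.1 of [1], for any thresholds obeying (6). In [1], the iterates are bounded and the assumptions hold on a "sufficiently large" set. We make this precise by requiring $S$ to contain the closure of the iterates.

**Theorem 3.1** *Let Assumptions 2.1, 2.2, and 3.1 and condition (6) hold. Almost surely, whenever the algorithm model generates a sequence $\{x_i\}_{i=0}^\infty$ contained in a compact set $X_0\subset S$, every accumulation point $\hat x$ of that sequence satisfies $\theta(\hat x)=0$.*

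*Proof* Fix a sample for which the properties in Proposition 2.2 and Assumption 3.1 hold. Put

$$a_i=-F_{N_i}(x_i,x_{i+1})\ge\epsilon_{N_i}>0.$$

The nondecreasing sequence $N_i$ is eventually equal to some $N$, or else tends to infinity. Let $\psi_*=\psi_N$ in the first case and $\psi_*=\psi$ in the second. In both cases,

$$\sup_{X_0}|\psi_{N_i}-\psi_*|=o(a_i).$$

Indeed, in the first case the left side is eventually zero. In the second, the claim follows from $|\psi_N-\psi|\le|p_N-p|$, Proposition 2.2, and (6). By the definition of $F_N$, there is thus an $i_0$ such that, for $i\ge i_0$,

$$\psi_*(x_{i+1})\le\psi_*(x_i)_+-a_i/2,\tag{7}$$

$$c(x_{i+1})\le c(x_i)+\gamma\psi_*(x_i)_+-a_i/2.\tag{8}$$

If $\psi_*(x_i)>0$ for all $i\ge i_0$, then by (7) each such step lowers $\psi_*$ by at least $a_i/2$. Otherwise, $\psi_*(x_i)\le0$ for some $i\ge i_0$. By (7) this persists, and by (8) each subsequent step lowers $c$ by at least $a_i/2$. Both $\psi_*$ and $c$ are bounded on $X_0$, so in either case $\sum_i a_i<\infty$.

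In particular, $a_i\to0$. Hence $\epsilon_{N_i}\to0$, which forces $N_i\to\infty$. If $\theta(\hat x)<0$, Assumption 3.1 at $\hat x$ would give $a_i\ge\kappa$ for infinitely many $i$, a contradiction. □

A run may also stall at some $x_i\in S$, rejecting every later proposal. Then $N\to\infty$ and $\epsilon_N\to0$, so Assumption 3.1 gives $\theta(x_i)=0$ directly.

## 4 Implementation

We now verify Assumption 3.1 for the version of the Polak–He map [13] used in [1]. For $x\in S$, let

$$D_N(x)=\frac1N\sum_{j=1}^N\operatorname{conv}V(x,w_j).$$

This is the set given by formulas (18) and (19) of [1]. We use only this definition and need not identify it with a subdifferential of $p_N$.

For $d\in D_N(x)$, let $B(x,d)$ be $B(x)$ with its second column replaced by $d$. Set

$$\theta_N(x,d)=\Theta(b_N(x),B(x,d)),\qquad h=-B(x,d)\hat z/\delta,$$

where $\hat z$ is any minimizer in the corresponding problem (5). Given $\alpha\in(0,1]$ and $\beta\in(0,1)$, let $\lambda_N$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ with

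$$F_N(x,x+\lambda h)\le\alpha\lambda\theta_N(x,d).\tag{9}$$

Since $p_N$ may be nonsmooth, we allow for the possibility that no such $\lambda$ exists, and then put $\lambda_N=0$. Step 2 rejects the resulting proposal, because $F_N(x,x)=0$. The map is

$$A_N(x)=\{x+\lambda_Nh\mid d\in D_N(x)\},\tag{10}$$

where $\lambda_N$ and $h$ depend on $d$. Its values outside $S$ play no role.

**Lemma 4.1** *Almost surely, for each $x^*\in S$ and $\epsilon>0$ there is a neighborhood $U$ of $x^*$ such that, for all sufficiently large $N$, all $x,y\in U$, and all $d\in D_N(x)$,*

$$\|d-\nabla p(x^*)\|\le\epsilon,\qquad |p_N(y)-p_N(x)-d^T(y-x)|\le\epsilon\|y-x\|.$$

*Proof* Let $x_U$ denote the center of $U\in\mathcal U$. By the strong law of large numbers and the countability of $\mathcal U$, almost surely

$$\frac1N\sum_{j=1}^N\omega_U(w_j)\to E\omega_U,\qquad\frac1N\sum_{j=1}^Nv(x_U,w_j)\to\nabla p(x_U)$$

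for all $U\in\mathcal U$. By Lemma 2.1(ii), choose $U$ with $x^*$ in its interior and $E\omega_U<\epsilon/3$. For large $N$, the first average is below $\epsilon/3$ and the second is within $\epsilon/3$ of $\nabla p(x_U)$.

By the definition of $\omega_U$, the vector $d$ is then within $\epsilon/3$ of the second average. Also, $\|\nabla p(x_U)-\nabla p(x^*)\|<\epsilon/3$ by (4). This proves the first inequality. Averaging (3) over $w_1,\dots,w_N$ proves the second. □

**Proposition 4.1** *Under Assumptions 2.1 and 2.2, the maps (10) satisfy Assumption 3.1 for all $\alpha\in(0,1]$, $\beta\in(0,1)$, and $\gamma,\delta>0$.*

*Proof* Fix a sample for which the conclusions of Proposition 2.2 and Lemma 4.1 hold, and suppose that $\theta(x^*)=-2\sigma<0$. In this proof, $G_2$ stands for $p_N-q$. We write $b=b_N(x)$, $B=B(x,d)$, and $\theta_N=\theta_N(x,d)$, and denote the columns of $B$ by $B_l$.

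By those two results, $(b,B)\to(b(x^*),B(x^*))$ as $x\to x^*$ and $N\to\infty$, uniformly in $d\in D_N(x)$. The function $\Theta$ is continuous, since $Z$ is compact. Hence there is an $M>0$ such that, for $x$ near $x^*$, $N$ large, and all $d\in D_N(x)$,

$$\theta_N\le-\sigma,\qquad\|B_l\|\le M\quad\text{for all }l.\tag{11}$$

At $\hat z$, the objective in (5) has nonnegative derivative toward each vertex of $Z$. Since $B\hat z=-\delta h$, this reads

$$B_l^Th-b_l\le-\hat z^Tb-\delta\|h\|^2=\theta_N-\frac\delta2\|h\|^2\qquad\text{for all }l.\tag{12}$$

Some entry of $b$ is zero: the first if $\psi_N(x)\le0$, and that of a maximal constraint otherwise. For that entry, (11) and (12) give $-M\|h\|\le-\sigma$. Also, $-\delta h$ is a convex combination of the columns $B_l$. Therefore,

$$\sigma/M\le\|h\|\le M/\delta.\tag{13}$$

Put $\epsilon=\delta\sigma/(2M)$, so that $\epsilon\le\delta\|h\|/2$. By Lemma 4.1 and the smoothness of $c$ and the $f_j$, there is a $\rho>0$ with the following property. For all large $N$, all $x,y$ within $2\rho$ of $x^*$, and all $d\in D_N(x)$, the bounds (11) hold and

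$$G_l(y)-G_l(x)\le B_l^T(y-x)+\epsilon\|y-x\|\qquad\text{for all }l.\tag{14}$$

Fix $\lambda\in\{1,\beta,\beta^2,\dots\}$ with $\lambda M/\delta\le\rho$, and let $\|x-x^*\|\le\rho$. By (13), we may apply (14) to $y=x+\lambda h$. Using $b\ge0$, $\lambda\le1$, and (12), we find

$$\begin{aligned}
F_N(x,x+\lambda h)&=\max_l\{G_l(x+\lambda h)-G_l(x)-b_l\}\\
&\le\lambda\max_l\{B_l^Th-b_l\}+\lambda\epsilon\|h\|\\
&\le\lambda\theta_N\le\alpha\lambda\theta_N.
\end{aligned}$$

Thus $\lambda$ passes the test (9), and $\lambda_N\ge\lambda$. It follows that

$$F_N(x,x+\lambda_Nh)\le\alpha\lambda_N\theta_N\le-\alpha\lambda\sigma.$$

This is Assumption 3.1 with $\kappa=\alpha\lambda\sigma$. □

Combining Theorem 3.1 with Proposition 4.1 gives convergence of the concrete method.

**Corollary 4.1** *Let Assumptions 2.1 and 2.2 and condition (6) hold, and run the algorithm model with the maps (10). Almost surely, if the run produces infinitely many iterates and they lie in a compact subset of $S$, then all their accumulation points are stationary.*

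The stepsize $\lambda$ in the proof of Proposition 4.1 does not depend on $N$. The proposition and corollary therefore remain true if the line search returns $\lambda_N=0$ after $N$ unsuccessful trials, which makes every line search finite.

## 5 Conclusions

The convergence theorem of [1] follows from a Lipschitz bound on the radial integrand, Hoeffding's inequality on a finite net, and a telescoping sum. The mean-value inequality behind the Lipschitz bound also yields the gradient formula and the line search estimate. The argument covers the full parameter range of [1], including every $\tau\in(0,1)$ and the endpoint $\alpha=1$. Our bound on the sampling error is weaker than the uniform law of the iterated logarithm in [1], which we have not reproved and which the convergence theorem does not require.
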